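# EXPONENTIAL TRANSIENTS IN CONVERGENT CASCADES OF NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

We estimate the transients of cascades of uniformly hyperbolic symmetric tanh nets, with bounded component size and bounded total weight into each unit. We construct such cascades, with components of at most two units, that switch exponentially often from nearly all initial states in their attracting cube, and whose limits are PSPACE-hard to predict. Upper bounds show that in this class transients are at most exponential, the exponent being the number of components with more than one equilibrium.

## Cascades

Hirsch [1, Theorem 4] showed that a cascade of symmetric nets has a strict Liapunov function, and so converges, provided its equilibria are hyperbolic and a bounded set attracts all trajectories. We ask how much more the components can tell us: how long the transient lasts, how large the Liapunov function must be, and where the trajectory ends.

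We use the standard additive net

$$\dot x_i=-x_i+\sum_k w_{ik}\tanh x_k+J_i,\qquad i=1,\dots,n. \tag{1}$$

Write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Given $B\ge1$ and $\delta>0$, call the net *$(B,\delta)$-regular* if the following hold.

(R1) The weight matrix is lower block triangular, with symmetric diagonal blocks of order at most $B$. These blocks define the *components*.

(R2) $\sum_k|w_{ik}|+|J_i|\le B$ for every $i$.

(R3) Let $g$ be the vector field of a component, with the preceding components frozen at any equilibrium of the net they form. Wherever $|g|<\delta$, all eigenvalues of $Dg$ have modulus at least $\delta$.

These eigenvalues are real, so (R3) is a uniform version of hyperbolicity, like the strongly Morse condition of [9]. By (R2) the cube $\Omega=[-B,B]^n$ is forward invariant and attracts every trajectory. Thus Hirsch's theorem applies. A component is *multistationary* if some field $g$ in (R3) has more than one zero.

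The *settling time* of a trajectory is the time after which it stays within $\|\cdot\|$-distance 1 of its limit. Its *active time* is the measure of $\{t:\|\dot x(t)\|\ge1\}$.

A fully symmetric net satisfying (R2) has the Cohen–Grossberg function [2]

$$V(x)=\sum_i\int_0^{x_i}(\xi-J_i)\operatorname{sech}^2\xi\,d\xi-\tfrac12\sum_{i,k}w_{ik}\tanh x_i\tanh x_k. \tag{2}$$

On $\Omega$ this varies by at most $5Bn$, and $\dot V\le-\gamma|\dot x|^2$ with $\gamma=\operatorname{sech}^2B$. So for fixed $B$ the active time is $O(n)$. We shall see that it is also $O(n)$ for a regular cascade of globally asymptotically stable components, the case of [1, Theorem 2]. Our example shows that for cascades of symmetric nets it can be exponential.

The closest earlier results are those of Šíma and Orponen [3], [4], who obtained exponential transients and simulated polynomial space computations in symmetric nets. They prescribe the initial state, and neither their weights nor their irreducible blocks are bounded in size. Du et al. [5] constructed a function on which randomly started gradient descent lingers for geometrically increasing times at $n$ successive saddles. Our amplifier uses their mechanism. We then convert the resulting delay into exponentially many rapid switchings. Cascades of tanh flip-flops in discrete time were studied by Knorozova and Ronca [6]. Evaluating a quantified formula along an enumeration of its assignments is a familiar device; compare [7].

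## Slow cascades

Let $\Phi$ be a quantified Boolean formula, consisting of $m\ge1$ quantified variables followed by a circuit $\varphi$ of $\ell\ge1$ two-input NOR gates. Deciding the truth of $\Phi$ is PSPACE-complete [8].

**Theorem 1** There are an absolute constant $\delta>0$ and a polynomial time construction which assigns to $\Phi$ a $(300,\delta)$-regular net with $\Theta(m+\ell)$ units, integer weights and biases, and components of at most two units. For all initial states in $\Omega$ outside a set of relative volume at most $2^{-(m+\ell)}$:

(a) The last unit has a limit $\ge50$ if $\Phi$ is true, and $\le-50$ if $\Phi$ is false.

(b) A certain unit falls from $\ge50$ to $\le-50$ during each of $2^m$ disjoint time intervals of length 30.

**Corollary** For $(300,\delta)$-regular nets with components of at most two units:

(i) It is PSPACE-hard to find the sign of the limit of the last unit, even given that the sign is the same for three quarters of the initial states in $\Omega$.

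(ii) For some $c_0>0$ there are such nets with arbitrarily large $n$ whose settling and active times exceed $2^{c_0n}$, except on a set of relative volume at most $2^{-c_0n}$.

(iii) Let $L$ be any $C^1$ Liapunov function for one of the nets in (ii), normalized so that $\dot L\le-1$ at points of $\Omega$ where $\|\dot x\|\ge1$. Then $L$ varies on $\Omega$ by at least $2^{c_0n}$.

**Proof** Part (i) follows from (a). For (ii) take $\ell=1$. By (b) the settling time is at least $30(2^m-1)$. Since $\|\dot x\|\le600$, each interval in (b) contains active time at least $70/600$. Finally, $L$ decreases along a trajectory by at least the active time. QED

We build the net from gates, timers and latches. All trajectories considered lie in $\Omega=[-300,300]^n$.

A *gate* is a unit $\dot x=-x+I(t)$ with no self-connection. It is *on*, or has value 1, when $x\ge50$. It is *off*, or has value 0, when $x\le-50$. If $I\ge80$ throughout $[a,b]$ then the gate is on in $[a+3,b]$, because $80-380e^{-3}>50$. Similarly $I\le-80$ turns it off.

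The NOR of two gates $x',x''$ is the gate with

$$I=-100(1+\tanh x'+\tanh x'').$$

Here $I\ge80$ if both inputs are off, and $I\le-80$ if one is on, whatever the state of the other. Negation is the case $x'=x''$. If the inputs of a NOR circuit of depth $d$ have constant values in $[a,b]$, its output has the correct value in $[a+3d,b]$.

A *timer* has an input gate $P$, a parameter $w\in\{2,3,4,10\}$, and a symmetric pair of units

$$\dot y_1=-y_1+wD+u,\qquad \dot y_2=-y_2-wD+u,$$

where $D=\tanh y_1-\tanh y_2$ and $u=50(1+\tanh P)$. We also allow $u\equiv0$, which counts as an input that is always off. The pair feeds two gates, with $I=100(D-1)$ and $I=100(-D-1)$. Their NOR is the *output* of the timer. Thus the output is on in $[a+6,b]$ if $|D|\le1/5$ in $[a,b]$, and off in $[a+6,b]$ if $|D|\ge9/5$ in $[a,b]$.

Put $s=(y_1+y_2)/2$, $z=(y_1-y_2)/2$ and $\beta=2w-1$. The line $z=0$ is invariant, and we discard the null set of initial states in which some timer has $z=0$. By the mean value theorem,

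$$\dot s=-s+u,\qquad \dot z/z=-1+wD/z=-1+2w\operatorname{sech}^2\xi \tag{3}$$

for some $\xi$ with $|\xi-s|\le|z|$. When $|s|\le0.01$ we also have

$$|D|=\frac{2\sinh2|z|}{\cosh2s+\cosh2z}\ge1.99\tanh|z|. \tag{4}$$

In that case $\dot z/z\ge0.9$ for $0<|z|\le2$, and $|D|\ge1.9$ for $|z|\ge2$.

Define the *charge* of the timer to be

$$q=\max\{0,-\log(100|z|)\}.$$

While the input is on, the two units saturate and draw together, and the charge records the elapsed time. Once the input is off, the pair sits near a saddle until the charge has run down.

**Lemma 1** (a) $-\beta\le\dot q\le1$ almost everywhere, and $|D|\le1/5$ whenever $q>0$.

(b) Suppose the input is on in $[a,b]$, with $a\ge6$ and $b\ge a+9$. Then $|D|\le1/5$ in $[a+3,b]$, and $q(b)\ge0.999(b-a)-11$.

(c) Suppose the input is off in $[a,c]$, with $c\ge a+15+q(a)/2$. Let $\theta$ be the first time $\ge a+11$ at which $q=0$. Then

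$$q(a)/\beta\le\theta-a\le15+q(a)/(0.999\beta).$$

The charge is 0 in $[\theta,c]$ and the output is off in $[\theta+12,c]$. If $q(a)>209$, the charge is positive in $[a,\theta)$.

**Proof** Part (a) follows from (3) and $|D|\le2|z|$.

In (b) we have $s\ge50$ in $[a+3,b]$, and $|z(t)|\le20+300e^{-t}\le21$. Hence $\xi\ge29$ in (3). So $|D|\le1/5$, and $-\log|z|$ increases at rate at least $0.999$. This gives $q(b)\ge0.999(b-a-3)-\log2100$.

In (c) we have $|s|\le0.01$ in $[a+11,c]$. While $q>0$ in this interval, $|\xi|\le0.02$, and so $\dot q\le-0.999\beta$. Together with (a) this gives the bounds on $\theta$. By (4), $|z|\ge0.01$ in $[\theta,c]$. Since $0.01e^{5.4}>2$, also $|z|\ge2$ in $[\theta+6,c]$, so the output is off in $[\theta+12,c]$. The last assertion holds because $11\beta\le209$. QED

Let $T_0=10^6$. A gate carries a *pulse* $(a,b,c)$ of *length* $T=b-a$ if it is on in $[a,b]$ and off in $[b+30,c]$, where $a\ge6$, $T\ge T_0$ and $b+T\le c\le\infty$. A timer lengthens a pulse by the fraction $1/\beta$, approximately:

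**Lemma 2** Let the input of a timer carry a pulse $(a,b,c)$ of length $T$, and assume $q(a)\le T/1000$ or $c=\infty$. Then for some $\theta\ge b+T/\beta-T/500$ the output is on in $[a+9,\theta]$ and off in $[\theta+12,c]$, and the charge is 0 in $[\theta,c]$. If $q(a)\le T/1000$, then also $\theta\le b+T/\beta+T/500$.

**Proof** By Lemma 1(a,b), the charge is positive in $[b,b+30]$ and

$$0.999T-581\le q(b+30)\le T+q(a)+30.$$

Apply Lemma 1(c) to $[b+30,c]$. We obtain $|D|\le1/5$ throughout $[a+3,\theta]$. The bounds on $\theta$ follow from $\beta\ge3$ and $T\ge10^6$. QED

A *latch* has a data gate $Y$ and an enabling gate $A$. It consists of the gates $S=\mathrm{NOR}(\neg A,\neg Y)$ and $R=\mathrm{NOR}(\neg A,Y)$, a unit

$$\dot y=-y+3\tanh y+50(\tanh S-\tanh R),$$

and an output gate with $I=100(2\tanh y-1)$. Note that $I\ge80$ if $y\ge2$, and $I\le-80$ if $y\le0.1$.

**Lemma 3** Suppose $A$ is on in $[\theta-30,\theta]$ and off in $[\theta+12,c]$, and $Y$ has constant value $v$ in $[\theta-30,\theta+30]$. Then the output has value $v$ in $[\theta,c]$.

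**Proof** Both $S$ and $R$ are off in $[\theta+18,c]$. If $v=1$, then $R$ is also off in $[\theta-24,\theta+30]$, and $S$ is on in $[\theta-24,\theta]$. Hence $y\ge50$ at time $\theta-21$. While $R$ is off we have $\dot y>0$ at $y=2$, so $y\ge2$ until time $c$. If $v=0$, exchange $S$ and $R$ to get $y\le-2$. QED

We now assemble the net. It begins with an *amplifier*, a chain of $3N$ timers with $w=2$, where $N$ will be chosen later. The first has $u\equiv0$, and each of the others takes its predecessor's output as input. Call the last output $P_0$.

Next come *levels* $j=1,\dots,m$. Level $j$ has four timers with the common input $P_{j-1}$. They have $\beta=19,7,5,3$ and outputs $A_j^1,A_j^2,A_j^3,A_j^4$ respectively. The level also has gates

$$P_j=(A_j^1\wedge\neg P_{j-1})\vee(A_j^4\wedge\neg A_j^3),\qquad X_j=\neg A_j^3,$$

computed by NOR circuits of depths 4 and 1.

Then comes the circuit $Y_m=\varphi(X_1,\dots,X_m)$. Finally, for $j=m,\dots,1$ in that order, we add a latch with data $Y_j$, enabling gate $A_j^2$ and output $M_j$, followed by a circuit of depth 2 for $Y_{j-1}$. This is $M_j\wedge Y_j$ if the $j$th quantifier is universal, and $M_j\vee Y_j$ if it is existential. The last unit is $Y_0$. In this order the net satisfies (R1) and (R2) with $B=300$.

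We assert nothing about a gate while its inputs are changing. Spurious signals at such times may charge later timers, as may the initial state. The next lemma shows that these disturbances die out.

**Lemma 4** Suppose $P_j$ is off in $[a,c]$, and at time $a$ all timers of levels $>j$ have charge at most $G$, where $G\ge1$. Then they all have charge 0 in $[a+(41^{m-j}-1)G,\,c]$.

**Proof** We use downward induction on $j$, the case $j=m$ being vacuous. We may assume the last interval is nonempty. By Lemma 1(c), the timers of level $j+1$ have charge 0 and output off in $[a+G+27,c]$. Hence $P_{j+1}$ is off in $[a+40G,c]$. At time $a+40G$ the charges in later levels are at most $41G$. Now apply the induction hypothesis. QED

For a string $\sigma$ of $j$ bits, let $\Phi(\sigma)$ be the truth value obtained by deleting the first $j$ quantifiers and assigning $\sigma$ to their variables.

**Lemma 5** Let $G\ge50$ and $k=m-j$. Suppose that $P_j$ carries a pulse $(a,b,c)$ of length $T\ge100^k\ell GT_0$, that at time $a$ the timers of levels $>j$ have charge at most $G$, and that $(X_1,\dots,X_j)$ has value $\sigma$ in $[b,c]$. Then in $[b+T,c]$ these timers have charge 0 and $Y_j$ has value $\Phi(\sigma)$. Moreover $[b,b+T]$ contains $2^k$ disjoint intervals of length 30 during which $P_m$ goes from on to off.

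**Proof** If $k=0$, then $Y_m$ is correct in $[b+3\ell,c]$, and the required interval is $[b,b+30]$.

Let $k\ge1$. Apply Lemma 2 to the timers of level $j+1$. It gives times $\theta_1,\dots,\theta_4$ for which $(\theta_i-b)/T$ lies respectively in

$$[0.050,0.055],\quad[0.140,0.145],\quad[0.198,0.202],\quad[0.331,0.336].$$

These four timers have charge 0 in $[\theta_4,c]$. From its definition, $P_{j+1}$ is

- off in $[a+21,b]$;
- on in $[b+42,\theta_1]$ and off in $[\theta_1+24,\theta_3]$;
- on in $[\theta_3+24,\theta_4]$ and off in $[\theta_4+24,c]$.

Thus it carries two pulses, $(b+42,\theta_1,\theta_3)$ and $(\theta_3+24,\theta_4,c)$. Their lengths $T'$ and $T''$ are at least $T/100$, and

$$\theta_1+T'\le b+0.11T,\qquad\theta_4+T''\le b+T/2.$$

Also $X_{j+1}$ is off in $[\theta_1,\theta_3]$ and on in $[\theta_4,c]$.

Consider the timers of levels $>j+1$. At time $a+21$ their charges are at most $2G$. Since $21+2G\cdot41^{k-1}\le T$, Lemma 4 shows that the charges vanish at time $b$. So they are at most $42\le G$ when the first pulse begins.

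The induction hypothesis therefore applies to the first pulse. In $[b+0.11T,\theta_3]$ these charges are 0 and $Y_{j+1}$ has value $\Phi(\sigma0)$. By Lemma 3, $M_{j+1}$ has this value in $[\theta_2,c]$.

When the second pulse begins the charges are at most 24. By the induction hypothesis again, in $[b+T/2,c]$ they are 0 and $Y_{j+1}$ has value $\Phi(\sigma1)$. Hence $Y_j$ has value $\Phi(\sigma)$ in $[b+T/2+6,c]$. The disjoint intervals $[\theta_1,\theta_1+T']$ and $[\theta_4,\theta_4+T'']$ each contain $2^{k-1}$ switchings of $P_m$. QED

It remains to supply one long pulse. The amplifier makes it out of the randomness of the initial state. Put $Q=4T_0$ and $t_i=i(Q+27)$.

**Lemma 6** Let $N\ge30$, and suppose one of the first $N$ timers of the amplifier has initial charge at least $Q$. Then $P_0$ carries a pulse $(a,b,\infty)$ with $a\le t_{2N}+27N+6$ and length at least $(5/4)^NT_0$.

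**Proof** By Lemma 1(a), the output of that timer is on in $[6,6+T_0]$, whatever its input. Suppose the input of an amplifier timer is on in an interval of length $T\ge T_0$ beginning at time 6 or later. By Lemma 1(a,b), its output is on in such an interval of length at least

$$T-9+(0.999T-11)/3\ge5T/4.$$

So the output of timer $2N$ is on at some time $\ge(5/4)^NT_0>t_{2N}$.

Let $q_i$ be the charge of timer $i$. If its input is off from time $t_{i-1}$ onward and $q_i(t_{i-1})<Q$, then its output is off from $t_i$ onward, by Lemma 1(c). By the preceding paragraph this cannot happen for all $i\le2N$. Hence there is a first $i\le2N$ with $q_i(t_{i-1})\ge Q$, and the input of timer $i$ is off from $t_{i-1}$ onward.

By Lemma 1(a,c), its output carries a pulse $(t_{i-1}+6,\theta,\infty)$ of length at least $Q/3-6\ge T_0$. By Lemma 2, each later timer delays the start of this pulse by 9 and multiplies its length by at least $5/4$. There are between $N$ and $3N$ later timers. QED

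**Proof of Theorem 1** Put $r=m+\ell$ and $N=N_0r$, where $N_0$ is a large absolute integer. The net then has $\Theta(r)$ units and can be written down in polynomial time.

Choose the initial state uniformly in $\Omega$. The events $q_i(0)\ge Q$ are independent and have a fixed positive probability. So for large $N_0$ the hypothesis of Lemma 6 fails with probability at most $2^{-r-1}$. The probability that one of the $4m$ level timers has initial charge above $2r$ is at most $4me^{-2r}/15000\le2^{-r-1}$.

Outside these two events, the level timers have charge at most $G=2r+t_{2N}+27N+56$ when the pulse of Lemma 6 begins. For large $N_0$ we have $(5/4)^N\ge100^m\ell G$ for all $m$ and $\ell$. Lemma 5 with $j=0$ now gives (a) and (b).

To verify (R3), we show by induction along the cascade that at an equilibrium every gate is on or off, and every eigenvalue has modulus greater than $1/2$. A gate contributes the eigenvalue $-1$, and a NOR gate is on or off if its inputs are.

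In a timer, $s=u$ is within $100e^{-100}$ of 0 or 100. The eigenvalues of the pair are $-1$ and

$$\mu=-1+w(\operatorname{sech}^2y_1+\operatorname{sech}^2y_2).$$

If $u$ is near 100, then $|z|\le20$ and (3) force $z=0$, and $\mu<-0.9$. If $u$ is near 0, then by (4) either $z=0$ and $\mu>2$, or $|z|=w|D|\ge1.9w$ and $\mu<-0.9$. In every case $D=0$ or $|D|\ge1.9$, so the gates of the timer are on or off.

In a latch, the term $50(\tanh S-\tanh R)$ is within $200e^{-100}$ of $0$ or $\pm100$. Hence $|y|<0.1$ or $|y|>2$. The eigenvalue $-1+3\operatorname{sech}^2y$ is accordingly above $1.9$ or below $-0.7$, and the output gate is on or off.

This completes the induction. It also shows that the frozen fields lie in a compact family, independent of $\Phi$, at all of whose zeros the eigenvalues have modulus greater than $1/2$. These fields are uniformly large outside a fixed bounded set. By compactness (R3) holds with an absolute $\delta>0$. QED

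The constants, especially $N_0$, are very large. The construction also relies on the exact symmetry between the two units of a timer, and we make no claim that it survives noise.

## Bounds on transients

We next show that exponential growth is the worst possible for regular nets, and that it requires many multistationary components.

**Theorem 2** Given $B$ and $\delta$, there are $C>1$ and $\lambda>0$ such that the following hold for every $(B,\delta)$-regular net with $n$ units and $h$ multistationary components.

(a) For each trajectory in $\Omega$ there is a set $E$ of at most $C^h$ times, including 0, such that on each interval of $[0,\infty)\setminus E$,

$$\|x(t)-p\|\le C^ne^{-\lambda\operatorname{dist}(t,E)}$$

for an equilibrium $p$ depending on the interval.

(b) Every trajectory in $\Omega$ has active time at most $C^{h+1}n$.

(c) For $0<\varepsilon<1$, the settling time is at most $C^{h+1}(n+\log(1/\varepsilon))$ outside a subset of $\Omega$ of relative volume at most $\varepsilon$. If $h=0$ it is at most $Cn$ throughout $\Omega$.

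We first study one component under a small disturbance. Constants below depend only on $B$ and $\delta$, and we take $\lambda=\delta/2$.

Let $\mathcal G$ consist of the fields $g(y)=-y+W\tanh y+u$ on $\mathbf R^d$, $d\le B$, that have $W$ symmetric and satisfy (R2) and the condition in (R3). This is a compact family containing all the frozen fields. Put $\Gamma(y)=\operatorname{diag}(\operatorname{sech}^2y_i)$. The function (2) for $g$ satisfies $\nabla V=-\Gamma g$. So along a solution of

$$\dot y=g(y)+e(t) \tag{5}$$

in $[-B,B]^d$, we have $\dot V\le-\gamma|g|^2+|g||e|$.

Near a zero $y^*$ of $g$ use the coordinate $v=\Gamma(y^*)^{1/2}(y-y^*)$. Then (5) becomes

$$\dot v=Av+H(v)+\tilde e(t),$$

where $A$ is symmetric with eigenvalues of modulus at least $\delta$, $H(0)=0$, $DH(0)=0$ and $|\tilde e|\le|e|$. Second derivatives are uniformly bounded, so we can fix $\rho>0$ such that $H$ has Lipschitz constant $\delta/10$ on $|v|\le2\rho/\sqrt\gamma$. That ball contains no other zero. Hence the neighborhoods $U(y^*)=\{|v|\le\rho\}$ are disjoint, and their number is bounded.

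Let $\rho'<\rho/2$ be a constant to be chosen. A *stay* at $y^*$ begins when the solution is in $\{|v|\le\rho'\}$ and no stay is in progress. It ends when the solution next reaches the boundary of $U(y^*)$.

**Lemma 7** There are constants $\rho'$, $\kappa\in(0,1)$ and $C_1$ such that the following hold for solutions of (5) in $[-B,B]^d$, on any time interval where $|e|\le\kappa$.

(a) There are at most $C_1$ stays, and the total time outside them is at most $C_1$. A stay at a sink lasts to the end of the interval.

(b) Suppose $|e|\le f$, where $\log f$ has Lipschitz constant $\lambda$. During a stay $[\alpha,\omega]$ at $y^*$,

$$|y(t)-y^*|\le C_1\big(f(t)+e^{-\lambda(t-\alpha)}+e^{-\lambda(\omega-t)}\big).$$

The last term may be omitted if $y^*$ is a sink or $\omega=\infty$.

(c) Fix $e$, a time $\nu$, and a zero $y^*$ that is not a sink. The values $y(\nu)$ for which the solution lies in $U(y^*)$ throughout $[\nu,\nu+T]$ form a set of volume at most $C_1e^{-\lambda T}$.

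**Proof** (a) Outside the sets $\{|v|<\rho'\}$ we have $|g|\ge\mu(\rho')>0$, uniformly over $\mathcal G$. Otherwise a sequence of counterexamples would converge to a zero of some field in $\mathcal G$. That zero is nondegenerate and persists for nearby fields, a contradiction. Take $\kappa\le\gamma\mu(\rho')/2$. Then $\dot V\le-\gamma|g|^2/2$ outside these sets.

In the shell $\rho/2\le|v|\le\rho$ we have $|g|\ge0.45\delta\rho$, and the speed is bounded. So crossing the shell lowers $V$ by at least some $\eta>0$ independent of $\rho'$. Choose $\rho'$ so that $V$ varies by at most $\eta/2$ on $\{|v|\le\rho'\}$. Every stay that reaches the boundary of $U(y^*)$ then lowers $V$ by at least $\eta/2$. Between stays $V$ decreases at a fixed rate. Since $V$ is uniformly bounded, the first assertion follows. If also $\kappa<\delta\rho/2$, then near a sink $|v|$ is decreasing at $|v|=\rho$, which gives the second.

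(b) First let $\omega<\infty$. Integrate the stable part of $v$ forward from $\alpha$ and the unstable part backward from $\omega$. This gives

$$|v(t)|\le\rho e^{-\delta(t-\alpha)}+\rho e^{-\delta(\omega-t)}+\int_\alpha^\omega e^{-\delta|t-\tau|}\Big(\tfrac{\delta}{10}|v(\tau)|+f(\tau)\Big)d\tau,$$

with the second term absent at a sink. Let $F$ be the sum in parentheses in (b), again without its last term at a sink. Since $\log F$ has Lipschitz constant $\lambda$,

$$\int_\alpha^\omega e^{-\delta|t-\tau|}F(\tau)\,d\tau\le4F(t)/\delta.$$

Therefore $Z=\sup|v|/F$ satisfies $Z\le\rho+0.4Z+4/\delta$, which bounds $Z$. For an infinite stay let $\omega\to\infty$.

(c) We show that the set is thin in the unstable directions, an idea also used in [10]. Let $\Delta$ be the difference of two such solutions in the coordinate $v$, with unstable and stable parts $\Delta_+$ and $\Delta_-$. The quantity $\Psi=|\Delta_+|^2-|\Delta_-|^2$ satisfies $\dot\Psi\ge\delta|\Delta|^2\ge\delta\Psi$ and $\Psi\le4\rho^2$. If $\Delta_-(\nu)=0$, it follows that $|\Delta_+(\nu)|\le2\rho e^{-\lambda T}$. This bounds the diameter of every slice parallel to the unstable space, and Fubini's theorem gives (c). QED

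**Proof of Theorem 2** We show by induction that (a) holds for the first $j$ components, with a set $E_j$ and with $K^j$ in place of $C^n$, where $K$ is a large constant. Start with $E_0=\{0\}$ and no components.

Let $\mathcal I$ be an interval of $[0,\infty)\setminus E_j$ and $p$ its equilibrium. In $\mathcal I$ the next component satisfies (5), with $g$ frozen at $p$ and

$$|e(t)|\le f(t):=B^2K^je^{-\lambda\operatorname{dist}(t,E_j)}.$$

The set $\mathcal I'=\{t\in\mathcal I:f(t)\le\kappa\}$ is an interval, possibly empty, and $f=\kappa$ at its finite endpoints.

The field $g$ has a sink. Indeed, the minimum of $V$ over the forward invariant cube $[-2B,2B]^d$ is attained at a zero of $g$. This zero is an interior point, and the Hessian there is $-\Gamma^{1/2}A\Gamma^{1/2}$. In $\mathcal I\setminus\mathcal I'$ we have the trivial bound $\|y-y^*\|\le2B\le2Bf/\kappa$, for any zero $y^*$.

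Suppose the component is not multistationary, so that the sink is the only zero. By Lemma 7(a), $\mathcal I'$ consists of an interval of length at most $C_1$, possibly followed by a single stay beginning at a time $\alpha$. On the first of these intervals $f\ge\kappa e^{-\lambda C_1}$. During the stay $e^{-\lambda(t-\alpha)}\le f(t)/f(\alpha)$. By Lemma 7(b), $\|y-y^*\|$ is at most a constant times $f$ throughout $\mathcal I$. So we may take $E_{j+1}=E_j$.

If the component is multistationary, form $E_{j+1}$ by adding the finite endpoints of every $\mathcal I'$ and of every stay in it. This multiplies the size of $E_j$ by at most a constant, and preserves the estimates for earlier components. During stays, Lemma 7(b) gives the required estimate. In the rest of $\mathcal I'$ it is trivial, since $\operatorname{dist}(t,E_{j+1})\le C_1$ there. This proves (a).

Since $\|\dot x\|\le(1+B)\|x-p\|$, the trajectory can be active only within distance $O(n)$ of $E$. This gives (b), after enlarging $C$. Likewise the settling time is at most $\max E+O(n)$, which proves (c) for $h=0$.

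For general $h$ we must bound $\tau_j=\max E_j$. Choose the initial state uniformly in $\Omega$, and suppose component $j+1$ is multistationary. Condition on the initial states of the first $j$ components. This fixes $E_j$ and the input to component $j+1$. The last interval $\mathcal I'$ begins by time $\tau_j+O(n)$.

The divergence of the component's field is at least $-2B^2$. So at time $\nu$ its state has probability density at most $e^{2B^2\nu}$. For $\Lambda\ge1$ put

$$T_\nu=\big((2B^2+1)\nu+\Lambda\big)/\lambda.$$

Consider the event that, for some integer $\nu$ in the last $\mathcal I'$ and some non-sink $y^*$, the state lies in $U(y^*)$ throughout $[\nu,\nu+T_\nu]$. By Lemma 7(c) its probability is $O(\sum_\nu e^{-\nu-\Lambda})$. This is at most $\varepsilon/n$ for a suitable $\Lambda=\log(n/\varepsilon)+O(1)$.

Outside this event, a stay at a non-sink beginning at a time $\alpha$ in the last $\mathcal I'$ ends by time $O(\alpha+\Lambda)$. By Lemma 7(a) it follows that

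$$\tau_{j+1}\le C_2(\tau_j+n+\Lambda)$$

for a constant $C_2\ge1$. The other components leave $\tau_j$ unchanged. Hence $\max E\le(2C_2)^h(n+\Lambda)$ with probability at least $1-\varepsilon$, which gives (c). QED

Fix $B\ge300$ and a sufficiently small $\delta$. Theorems 1 and 2 together show that among $(B,\delta)$-regular nets with at most $n$ units, the largest active time in $\Omega$ and the largest median settling time over $\Omega$ are both $2^{\Theta(n)}$. If the components are globally asymptotically stable, both are $O(n)$.
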